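# A Critical Crossover Rate for the Infinite Population Simple GA on ONEMAX

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the infinite population simple genetic algorithm on ONEMAX, with proportional selection, two-parent uniform crossover at rate $\chi$, and bitwise mutation at rate $\alpha/\ell$. Here $\alpha>0$ is fixed and the string length $\ell$ is large. We show that the model changes its behavior at crossover rates of order $\ell^{-2/3}$. If $e^{-c\ell}\le\chi\le c\ell^{-2/3}$, then every fixed point is unstable, and from almost every initial population the average fitness fails to converge. If $\chi\ge C\ell^{-2/3}$, then there is an asymptotically stable fixed point whose average fitness is within $O(1/\chi)$ of the value predicted by gene pool recombination. The positive constants $c$ and $C$ depend only on $\alpha$.

## 1 Introduction

A basic question about any model of a genetic algorithm is where the population goes in the long run. For Vose's infinite population model [8], the question is usually approached by finding the stable fixed points. This presumes that the model converges, which has been conjectured for the usual mutation and crossover operators (see [8] and [11]).

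Two-parent crossover makes the fixed points hard to find. Wright, Rowe, Poli and Stephens [12] replaced it by gene pool recombination, which removes all correlation between positions. Their model of ONEMAX reduces to a linear recurrence with an attracting fixed point. In their experiments at crossover rate 1, the two-parent GA behaved in much the same way. They proposed the gene pool GA as a guide to the two-parent GA, and the Walsh basis as a tool for studying selection, mutation and recombination together. This paper uses that tool to find out when the guide can be trusted.

Earlier results on linear fitness point towards convergence. Without mutation, the average fitness never decreases [4], [9]. Without crossover, convergence follows from the Perron–Frobenius theorem. A continuous time model with additive fitness can be solved exactly [2].

Cycling has been found in other settings. Wright and Bidwell [11] found it numerically, using mutation and crossover distributions unlike those used in practice. Hastings [5] found it in diploid models. Weissman [10] recently found it in a continuous time haploid model with tuned epistatic fitnesses and no mutation. The closest phenomenon to ours is due to Pearce and Fisher [7]. Using simulations and approximate analysis, they describe oscillations in a finite, continually adapting population whose two chromosomes rarely reassort.

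We prove that the deterministic simple GA can fail to converge on ONEMAX itself, with uniform crossover and mutation rate $1/\ell$ or any fixed multiple of it. For large $\ell$, this happens at every crossover rate from $e^{-c\ell}$ to $c\ell^{-2/3}$, for example at $\chi=1/\ell$. In that range the model has no stable fixed point, and almost no trajectory converges. We also prove that the exponent $2/3$ is sharp: above $C\ell^{-2/3}$ there is a stable fixed point with nearly the gene pool average fitness.

The proofs read the Walsh recurrence as a Markov chain on the order of a Walsh coefficient. Selection makes the order grow, and crossover splits it in two. Reading recombination backwards as a splitting process is a standard idea [1], and the synchrony of cells that grow and divide in half has also been studied [3]. Here the splitting rates are determined by the unknown fixed point, and the instability comes from their interaction with the normalization by average fitness.

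All proofs are given in the appendix.

## 2 Notation

Let $\Omega$ be the set of binary strings of length $\ell$. A population is a probability vector indexed by $\Omega$, and $\Lambda$ is the simplex of populations. The fitness of a string is its number of ones.

Let $\mathcal F$ denote proportional selection. It is undefined only for the population consisting of the all-zeros string, which we exclude. Let $\mathcal U$ denote bitwise mutation at rate $\mu=\alpha/\ell<1/2$, and put
$$\rho=1-2\mu=e^{-A/\ell},$$
so that $A\to2\alpha$ as $\ell\to\infty$.

Let $\mathcal C$ denote uniform crossover at rate $\chi\in(0,1]$. With probability $\chi$, a child takes each bit from one of two independent parents according to a fair coin. Otherwise it copies one parent. The maps $\mathcal U$ and $\mathcal C$ commute, and one generation is
$$\mathcal G=\mathcal U\circ\mathcal C\circ\mathcal F .$$
A fixed point is *unstable* if the differential of $\mathcal G$ there has an eigenvalue of modulus greater than 1. If all eigenvalues have modulus less than 1, the fixed point is asymptotically stable.

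Let $\xi_i$ be $+1$ if bit $i$ is one and $-1$ otherwise. For a set $I$ of positions, $m_I$ is the population average of $\prod_{i\in I}\xi_i$. Up to sign and scale, these are the Walsh coefficients of [12]. The *order* of $m_I$ is $|I|$.

Whenever $k$ denotes an order, $x$ denotes $k/\ell$. Orders are rounded to integers where necessary. Positive constants $c,C$ may depend on $\alpha$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. The symbols $O_P$ and $o_P$ denote bounds in probability.

## 3 The Two-Parent Model in the Walsh Basis

### 3.1 The recurrence

The following formulas are standard [8], [12]. A prime denotes the next generation, and $\triangle$ denotes symmetric difference.

**Lemma 1** *Let $N_I=m_I+\frac1\ell\sum_i m_{I\triangle\{i\}}$ and $n_I=\rho^{|I|}N_I/N_\emptyset$. Then*
$$m'_I=(1-\chi)n_I+\chi\,2^{-|I|}\sum_{I'\subseteq I}n_{I'}\,n_{I\setminus I'}.$$

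### 3.2 Symmetric populations

**Definition 2** *A population is **symmetric** if $m_I$ depends only on $k=|I|$. We then write $m_k$ for $m_I$.*

Symmetric populations need not be in linkage equilibrium. They account for all long-run behavior.

**Lemma 3** *Every limit point of a trajectory, and in particular every fixed point, is symmetric and has $m_k>0$ for all $k$. At a fixed point, every eigenvalue of modulus at least 1 is an eigenvalue of the differential restricted to symmetric populations.*

A symmetric population has average fitness $\ell(1+m_1)/2$. Its recurrence is
$$N_k=m_k+xm_{k-1}+(1-x)m_{k+1},\qquad n_k=\frac{\rho^kN_k}{1+m_1},\tag{1}$$
$$m'_k=(1-\chi)n_k+\chi\gamma_k,\qquad \gamma_k=2^{-k}\sum_j\binom kj n_jn_{k-j}.\tag{2}$$

### 3.3 Comparison with gene pool recombination

Suppose that all $m_k$ are positive. Define
$$t_k=\frac{m_{k+1}}{m_k},\qquad s_k=\frac{n_{k+1}}{n_k},\qquad b_k=\frac{\chi\gamma_k}{m'_k},\qquad \pi_k(j)=2^{-k}\binom kj\frac{n_jn_{k-j}}{\gamma_k}.$$
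Thus $\pi_k$ is a probability distribution which is symmetric about $k/2$. Also put
$$\nu_k=\frac{N_k}{m_k}=1+\frac{x}{t_{k-1}}+(1-x)t_k,\qquad \varepsilon_k=\frac{1+t_k}{\ell\nu_k}.$$

We use two stochastic matrices on $\{0,\dots,\ell-1\}$. The matrix $P$ moves from $k$ to $k-1$, $k$, $k+1$ with probabilities proportional to
$$x/t_{k-1},\qquad 1-1/\ell,\qquad (1-x-1/\ell)\,t_k .$$
The matrix $B$ *splits* $k$ with probability $b_k$, which means that it moves to an order drawn from $\pi_k$. Otherwise it stays at $k$.

**Lemma 4** *The ratios satisfy*
$$s_k=\rho\big[(1-\varepsilon_k)(Pt)_k+\varepsilon_k\big],\qquad t'=Bs.\tag{3}$$

With our signs, the gene pool recurrence of [12] is $t'=\rho[(1-1/\ell)t+1/\ell]$. Its fixed point is
$$z=\frac{1-2\mu}{1+2\mu(\ell-1)},$$
which tends to $1/(1+2\alpha)$. We call $\ell(1+z)/2$ the *gene pool value* of the average fitness.

**Theorem 5** *At every fixed point of $\mathcal G$, $t_k\le z$ and $s_k\le z$ for all $k$. In particular, the average fitness is at most the gene pool value.*

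## 4 The Splitting Chain

Consider a fixed point. Let $Q$ be the stochastic matrix on $\{0,\dots,\ell\}$ which moves from $k$ to $k-1$, $k$, $k+1$ with probabilities
$$xm_{k-1}/N_k,\qquad m_k/N_k,\qquad (1-x)m_{k+1}/N_k .$$

**Definition 6** *In one step of the **splitting chain** $X_n$, the current order $k$ is split with probability $b_k$, and then a $Q$-move is made whether or not there was a split. Let $T\ge1$ be the step in which the first split occurs. For $|\lambda|>1$ and a complex vector $W$, let*
$$(KW)_k=\mathbb E_k\big[\lambda^{-T}W_{X_T}\big].$$

This gives an exact test for instability.

**Lemma 7** *If $W=1+2KW$ and $(QKW)_0=-1$, then $\lambda$ is an eigenvalue of the differential of $\mathcal G$ on symmetric populations.*

The factor 2 counts the two parents. The second condition comes from the division by average fitness.

## 5 The Critical Crossover Rate

### 5.1 Rare crossover

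We first describe the fixed points along any sequence of instances with
$$\ell\to\infty,\qquad \chi\ell^{2/3}\to0,\qquad \ln(1/\chi)=o(\ell).\tag{4}$$
Although the crossover rate is the same in every generation, the chain almost always splits near one particular order.

**Lemma 8** *Assume (4), choose any fixed point for each instance, and put $\kappa=\ln(1/(\chi\ell^{2/3}))$. There are numbers*
$$L\sim\left(\frac{2\kappa\ell^2}{\alpha^2(1+\alpha)}\right)^{1/3},\qquad \sigma\sim\frac{L}{\sqrt{6\kappa}}$$
*for which the following hold, uniformly in $k$.*

1. *The average fitness is below the gene pool value by $\big(\frac{3\alpha^2}{2(1+2\alpha)^2}+o(1)\big)L$.*
2. *If $M$ is the highest order reached from 0 before the first split, then $(M-L)/\sigma$ converges in law to a standard normal variable.*
3. *For $k\le1.65L$, we have $b_k\to0$ and $t_k,s_k\to1/(1+2\alpha)$. From $k\le1.6L$, the chain reaches $1.65L$ before splitting with probability $o(1)$.*
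4. *Let $k\ge L/2$ and let $J$ have law $\pi_k$. With probability $1-o(1)$, both $J$ and $k-J$ are at least $\min(0.49k,\,1.5L)$. If also $k\le1.65L$, then $J=k/2+O_P(\sqrt L)$.*

Note that $\sqrt L\ll\sigma\ll L\ll\ell$.

Here is an informal account of why this causes instability. Let $\tau$ be the time needed to grow from $M/2$ to $M$. Growing from 0 takes about $2\tau$, and the test of lemma 7 becomes roughly
$$\mathbb E(1-\lambda^{-\tau})^2=0 .$$
If $\tau$ were constant, this equation would have double roots on the unit circle. A little randomness in $\tau$ separates such a pair and sends one root outside the circle.

**Theorem 9** *For each $\alpha>0$ there is a $c>0$ such that, if $\ell\ge1/c$ and*
$$e^{-c\ell}\le\chi\le c\,\ell^{-2/3},$$
*then every fixed point of $\mathcal G$ is unstable. The unstable eigenvalue can be taken to be nonreal, with a symmetric eigenvector.*

**Theorem 10** *Under the hypotheses of theorem 9, the average fitness has no limit for Lebesgue almost every initial population. The same holds for almost every symmetric initial population.*

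Some lower bound on $\chi$ is necessary. For fixed $\ell$, the stable Perron–Frobenius fixed point at $\chi=0$ persists for all sufficiently small $\chi$.

### 5.2 Frequent crossover

**Theorem 11** *For each $\alpha>0$ there is a $C$ such that, if*
$$C\ell^{-2/3}\le\chi\le1,$$
*then $\mathcal G$ has a fixed point which is asymptotically stable in the whole simplex. Its average fitness is within $C/\chi$ of the gene pool value.*

At any constant crossover rate, the gene pool model therefore predicts the average fitness of this fixed point to within a bounded number of bits.

## 6 Discussion and Conclusion

For ONEMAX with mutation rate $\alpha/\ell$, we have located a loss of stability in the two-parent model to within a constant factor in the crossover rate. Above that rate there is a stable fixed point, as the gene pool model suggests. Below it, down to exponentially small rates, the fixed points still have the gene pool average fitness up to $o(\ell)$, but none of them is stable. A coarse-grained model can thus predict the average fitness at a fixed point well and still be wrong about convergence.

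The results are asymptotic, and we have not computed the constants. Very long strings may be needed to observe the instability. We have not determined the amplitude of the oscillation or whether it is periodic. Theorem 10 does not decide the fate of a specified initial population, such as the uniform one. Theorem 11 does not assert uniqueness or global attraction. We make no claim about finite populations.

## 7 Appendix

We begin with a lemma on passage times which is used in both regimes.

**Lemma 12** *Fix $0<v<1$, and consider a sequence of chains on the nonnegative integers with $k_1\to\infty$. Suppose that, uniformly for $k\le k_1$, a step from $k$ goes to $k+1$ without splitting with probability $v+o(1)$, and stays at $k$ without splitting with probability $1-v+o(1)$. Otherwise it goes to $k-1$ or splits.*

*Then there is a piecewise linear function $\theta$, with $\theta(0)=0$ and slope $1/v+o(1)$, such that the following hold.*

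*(a) Let $j\le k\le k_1$. Given that the chain goes from $j$ to $k$ before splitting, the time taken has mean $\theta(k)-\theta(j)$ and variance $O(k_1)$.*

*(b) On the event that the highest state $M$ before the first split is at most $k_1$, the split occurs $O_P(\ln k_1)$ steps after the first visit to $M$.*

**Proof.** One step multiplies the expectation of $e^{-X}\mathbf 1_{\{\text{no split}\}}$ by at most $1-c$. So the time needed from $k$ to reach $k+1$ or to split has uniformly exponential tails. Its law tends to the geometric law with mean $1/v$, and it ends in a split with probability $o(1)$.

Let $\theta(k+1)-\theta(k)$ be its mean given no split. Successive passage times are independent given no split, which proves (a). A union bound over $k\le k_1$ proves (b). □

### 7.1 The exact results

**Proof of lemma 1:** Selection weights each string by $1+\frac1\ell\sum_i\xi_i$ and normalizes. Mutation multiplies a coefficient of order $k$ by $\rho^k$. In a crossover, each subset of $I$ is equally likely to come from the first parent. □

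**Proof of lemma 3:** For $0\le a\le1$, let $\Lambda_a$ be the set of populations in which every product $\prod_{i\in I}(\xi_i+a)$ has nonnegative average. Then $\Lambda_1=\Lambda$.

The fitness is $\frac12\sum_i[(\xi_i+a)+(1-a)]$, and $(\xi_i+a)^2=2a(\xi_i+a)+1-a^2$. So selection preserves $\Lambda_a$. Crossover preserves it because the averages factor once the mask is given. Mutation maps $\Lambda_a$ into $\Lambda_{\rho a}$. Hence all $m_I\ge0$ at a limit point.

The limit set of a trajectory is compact, and $\mathcal G$ maps it onto itself. On this set, lemma 1 gives $m'_I\ge(\rho/2)^\ell m_{I\setminus\{i\}}/(2\ell)$ for $i\in I$. By induction on $|I|$, all coefficients are bounded away from zero there.

For positive coefficients, define the asymmetry
$$\mathcal A=\max\frac{|m_{I+i}-m_{I+j}|}{m_{I+i}+m_{I+j}},$$
where the maximum is over all $I$ and distinct $i,j\notin I$, and $I+i=I\cup\{i\}$. Put $d^\pm_I=m_{I+i}\pm m_{I+j}$. Then
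$$N_{I+i}-N_{I+j}=d^-_I+\frac1\ell\sum_{k\ne i,j}d^-_{I\triangle\{k\}}.$$
The sum $N_{I+i}+N_{I+j}$ is the same expression in $d^+$, plus $\frac2\ell(m_I+m_{I+i+j})$, and it is at most 4.

Mutation does not change the ratio of the difference to the sum. Crossover does not increase the largest such ratio, because
$$m'_{I+i}=(1-\chi)n_{I+i}+\chi2^{-|I|}\sum_{I'\subseteq I}n_{I'+i}\,n_{I\setminus I'}$$
has the same nonnegative coefficients for $i$ as for $j$. Therefore
$$\mathcal A'\le\Big(1-\frac{\min_I m_I}{2\ell}\Big)\mathcal A .$$
It follows that $\mathcal A=0$ on every limit set. Linearizing this inequality at a fixed point shows that the differential is a strict contraction modulo the symmetric directions. □

**Proof of lemma 4:** By (1),
$$\frac{N_{k+1}}{m_k}=\frac{x}{t_{k-1}}\,t_{k-1}+\Big(1-\frac1\ell\Big)t_k+\Big(1-x-\frac1\ell\Big)t_k\,t_{k+1}+\frac{1+t_k}{\ell}.$$
The three weights defining $P$ sum to $\nu_k(1-\varepsilon_k)$. Dividing by $\nu_k$ gives the formula for $s_k$. Pascal's rule gives $\gamma_{k+1}/\gamma_k=\sum_j\pi_k(j)s_j$, and then (2) gives $t'=Bs$. □

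**Proof of theorem 5:** Let $R=\max_k t_k$. By (3), $R\le\max_k s_k$. If $R\ge1$, then $\max_k s_k\le\rho R$, which is impossible. So $R<1$, which implies $\nu_k\ge1+t_k$ and $\varepsilon_k\le1/\ell$. Thus
$$R\le\max_ks_k\le\rho[(1-1/\ell)R+1/\ell].$$
This gives $R\le z$, and then $s_k\le z$. □

**Proof of lemma 7:** Let $u_k$ be a first order change in $\ln m_k$, with $u_0=0$. By (1), the change in $\ln n_k$ is $\tilde u_k=(Qu)_k-(Qu)_0$. By (2), the change in $\ln m'_k$ is
$$(1-b_k)\tilde u_k+2b_k\sum_j\pi_k(j)\tilde u_j.\tag{5}$$

Put $U=KW$, so that $W=1+2U$. Conditioning on the first step gives
$$\lambda U_k=(1-b_k)(QU)_k+b_k\sum_j\pi_k(j)\big(1+2(QU)_j\big).$$
Take $u=U+1/\lambda$. Then $\tilde u=QU+1$, so (5) equals $\lambda U_k+1=\lambda u_k$.

At $k=0$, expression (5) vanishes, so $u_0=0$ as required. Finally $u\ne0$, since otherwise $(QU)_0=-1$ would force $\lambda=1$. □

### 7.2 Rare crossover

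**Proof of lemma 8:**

*Step 1: the parameters.* Put $1+r=(1+m_1)/(1-\chi)$. The fixed point equation is
$$m_k+xm_{k-1}+(1-x)m_{k+1}=(1+r)e^{Ax}(m_k-\chi\gamma_k).\tag{6}$$
So $(1+r)e^{Ax}-1$ is at least $(1-x)t_k$ and at least $x/t_{k-1}$. Multiplying the first bound at $k$ by the second at $k+1$ gives
$$\big((1+r)e^{A(x+1/\ell)}-1\big)^2\ge x(1-x).$$
Taking $x$ small and fixed shows that $r$ is bounded away from zero.

Put
$$q=\frac{1+r}r,\qquad a=\frac1r-1-A.$$
We have $r=m_1+O(\chi)$, $m_1\le z$, and $1/z-1=\ell(e^{A/\ell}-1)\ge A$. Hence $a\ge-O(\chi)$.

*Step 2: removing the crossover term.* Fix a small $\delta>0$ and consider $x\le\delta$. Let $h$ solve (6) with the term $\chi\gamma_k$ deleted and with $h_0=1$. The ratios $r_k=h_{k+1}/h_k$ satisfy $r_0=r$ and
$$(1-x)r_k=(1+r)e^{Ax}-1-x/r_{k-1}.$$
This recursion maps $[r/2,2r]$ into itself and contracts it by a factor of at most $1/2$. Therefore $r_k=re^{H'(x)}+O(1/\ell)$, where $H(0)=0$ and $R=re^{H'(x)}$ is the root near $r$ of
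$$(1-x)R+x/R=(1+r)e^{Ax}-1.$$
Summing logarithms gives $h_k=r^ke^{\ell H(x)+O(x)}$.

The equation for $R$ shows that $H'(x)$ is $q(e^{Ax}-1-(A+a)x)$ times an analytic factor $1+O(x)$. With $g(x)=2H(x/2)-H(x)$, we obtain
$$\begin{aligned}H(x)&=q\Big(-\frac{ax^2}2+\frac{A^2x^3}6\Big)+O(|a|x^3+x^4),\\ g(x)&=q\Big(\frac{ax^2}4-\frac{A^2x^3}8\Big)+O(|a|x^3+x^4).\end{aligned}\tag{7}$$
These expansions may be differentiated. Since $H''$ is bounded,
$$\frac{h_jh_{k-j}}{h_k}=\exp\Big(\ell g(x)+O\big(x+(j-k/2)^2/\ell\big)\Big).\tag{8}$$

Define
$$S_k=m_k/h_k,\qquad D_k=S_k-S_{k+1},\qquad E_k=q\chi e^{\ell g(x)}.$$
Subtracting (6) from $S_k$ times the equation for $h$ gives
$$(1-x)r_kD_k=\frac{x}{r_{k-1}}D_{k-1}+(1+r)e^{Ax}\frac{\chi\gamma_k}{h_k}.\tag{9}$$
So $D_k>0$, and $S_k$ decreases from $S_0=1$.

By (6), the function $1/S$ is harmonic for the splitting chain killed at its first split. Hence
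$$\mathbb P_j(\text{reach $k$ before splitting})=S_k/S_j\qquad(j\le k\le\delta\ell).\tag{10}$$

Equations (1) and (2) and the monotonicity of $S$ give $S_{j+1}h_j\le(1-\chi)n_j\le h_j$. Average (8) over the binomial law of $j$, which has Gaussian tails on the scale $\sqrt k$. The result is
$$(1-O(x)-o(1))\,S_{0.51k}^2E_k\ \le\ \frac{q\chi\gamma_k}{h_k}\ \le\ (1+O(x)+o(1))\,E_k,\tag{11}$$
where the lower bound is for $k\ge\sqrt\ell$. By (9) and induction, using $E_{k-1}\le2E_k$, the same two bounds hold for $D_k$. In particular $D_k\le2E_k$.

*Step 3: the size of $a$.* Theorem 5 gives $m_k\le z^k$. If $a\to0$, then $z/r\to1$ and $H(\delta)\ge c$. Thus
$$a\to0\quad\text{implies}\quad S_{\delta\ell}\le e^{-c\ell}.\tag{12}$$
Suppose that $a\ell^{1/3}$ is bounded along a subsequence. Then (7) gives $\sum_{k\le\delta\ell}E_k=O(\chi\ell^{2/3})\to0$. So $S_{\delta\ell}\to1$, contrary to (12). Hence $a\ell^{1/3}\to\infty$.

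Next we claim:

$(*)$ *If $k_1\le\delta\ell/2$ and $g'(x)\ge cax$ for $x\le1.1k_1/\ell$, then $\sum_{k\le k_1}E_k\to0$.*

Otherwise, along a subsequence, there are a fixed $\epsilon\in(0,1/4)$ and a least $j\le k_1$ with $\sum_{k\le j}E_k\ge\epsilon$. Then $S_j\ge1/2$. Since $E$ is increasing in this range, $(j+1)E_j\ge\epsilon$.

Moreover $aj^2/\ell\to\infty$. For if it were bounded, then $\ell g(j/\ell)=O(1)$ and $j=O(\ell^{2/3})$, so the sum would be $O(\chi\ell^{2/3})$.

For $1.05j\le k\le1.1j$, we now have $D_k\ge E_k/8\ge E_je^{caj^2/\ell}/8$. These terms have an unbounded sum, although $\sum D_k\le1$. This proves $(*)$.

If $a$ stayed away from zero along a subsequence, $(*)$ would apply with $k_1$ a small fixed multiple of $\ell$. But then $E_{k_1}\ge\chi e^{c\ell}\to\infty$ by (4). Hence $a\to0$.

*Step 4: the conclusions.* By (7), $g'$ has a single zero $x_0\sim4a/(3A^2)$ in $(0,\delta]$, and $g'(x)/(x(x_0-x))$ lies between positive constants. Put
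$$L=\ell x_0,\qquad \Gamma=\ell g(x_0)\sim\frac{qA^2L^3}{16\ell^2},\qquad \sigma=\frac L{\sqrt{6\Gamma}}.$$
Then $\Gamma\to\infty$, and $\ell g(yx_0)/\Gamma\to3y^2-2y^3$ with two derivatives on bounded sets. By Laplace's method, the normalized weights $E_k$ are asymptotically normal with mean $L$ and standard deviation $\sigma$.

Claim $(*)$ with $k_1=0.9L$ gives $S_{0.9L}\to1$. So $D_k\sim E_k$ uniformly for $\sqrt\ell\le k\le1.7L$. Elsewhere $D_k\le2E_k$, and $\sum D_k\to1$ by (12). Hence $\sum E_k\to1$. Since $\mathbb P_0(M=k)=D_k$ by (10), part 2 follows.

We also get $q\chi e^\Gamma\sigma\sqrt{2\pi}\to1$. As $\sigma\asymp\ell^{2/3}\Gamma^{-1/6}$, this gives $\Gamma\sim\kappa$. The stated formulas for $L$ and $\sigma$ follow from $q\to2+2\alpha$. Part 1 follows from $z-m_1\sim az^2$ and $a\sim3\alpha^2L/\ell$.

For $k\le1.66L$ we have $D_k/S_k\to0$. Below $0.9L$ this follows from $(*)$. Above $0.9L$ it follows from $S_k\ge\sum_{k\le i\le1.7L}D_i$ and $E_{i+1}/E_i\to1$. Now (9) gives $b_k=O(D_k/S_k)\to0$. Also $t_k=r_kS_{k+1}/S_k\to1/(1+2\alpha)$, and (3) gives the same limit for $s_k$.

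For $k\ge1.6L$ we have $E_{k+0.05L}\le e^{-c\Gamma}E_k$, while $E_{1.6L}=e^{-o(\ell)}$. With (12), this gives $S_{1.65L}=o(S_{1.6L})$. Equation (10) completes part 3.

By part 3 and theorem 5, for $j\le1.65L$ and every $k>j$,
$$\frac{\pi_k(j+1)}{\pi_k(j)}=\frac{(k-j)s_j}{(j+1)s_{k-j-1}}\ge(1-o(1))\frac{k-j}{j+1}.$$
For $k\ge L/2$, this is at least $1.01$ up to $j=\min(0.495k,1.65L)$. The first assertion of part 4 follows by the symmetry of $\pi_k$.

For $L/2\le k\le1.65L$, (8) and (11) bound $\pi_k(j)$ by $Ce^{C(j-k/2)^2/\ell}$ times the binomial probability. This gives the second assertion. □

**Proof of theorem 9:** If no $c$ works, there is a sequence satisfying (4) whose fixed points have no eigenvalue of the required kind. We find such eigenvalues along a subsequence.

*Step 1: choosing $\lambda$.* By lemma 8, lemma 12 applies with $k_1=1.65L$ and $v=1/(2+2\alpha)$. Put
$$\tau=\theta(L)-\theta(L/2)\sim L/(2v).$$
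Define $\phi>0$ by $e^{-\phi^2/2}=\sqrt3/2$. Since $\sigma/\tau\to0$, we can choose multiples $\omega$ of $2\pi/\tau$ with $\omega\sigma/(2v)\to\phi$. Pass to a subsequence on which $e^{-i\omega\theta(L)}$ converges, say to $e^{i\psi}$.

The polynomial $y^2-\sqrt3\,y+\frac9{16}e^{i\psi}$ has the root
$$y_0=\frac{\sqrt3}2\Big(1+\sqrt{1-\tfrac34e^{i\psi}}\Big).$$
The principal square root here has real part at least $1/2$. So
$$|y_0|\ge3\sqrt3/4>e^{0.26},$$
and clearly $y_0\ne\sqrt3$.

Choose a closed disc about $\ln y_0$ on which $\operatorname{Re}\zeta>0.26$ and $e^\zeta\ne\sqrt3$. For $\zeta$ in this disc, put
$$y=e^\zeta,\qquad \ln\lambda=i\omega+\zeta/\tau .$$
Then $|\lambda|>1$ and $\lambda\to1$. Also $\lambda$ is nonreal, because $\omega\tau\to\infty$. All estimates below are uniform on the disc.

*Step 2: estimating $K$.* Let $w_k=e^{k/(2L)}$ and $\|W\|=\max_k|W_k|/w_k$. Let $\|W\|_1,\|W\|_2,\|W\|_3$ be the corresponding maxima over
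$$R_1=[0,0.9L],\qquad R_2=(0.9L,1.6L],\qquad R_3=(1.6L,\ell].$$

By theorem 5, $Q(k,k+1)\le z/(1+z)=v+o(1)$ for every $k$. So a $Q$-move multiplies the expectation of $w$ by at most $1+(\frac14+o(1))/\tau$, which is less than $|\lambda|$. Stopping just before the first split gives
$$\mathbb E_k\big[|\lambda|^{-(T-1)}w_{X_{T-1}}\big]\le w_k.\tag{13}$$
Since a split does not increase the order, $\|KW\|\le\|W\|$.

We claim that
$$\|KW\|_3\le0.48\|W\|_3+\|W\|_1+\|W\|_2,\tag{14}$$
$$\|KW\|_2\le\|W\|_1+o(\|W\|),\tag{15}$$
$$(KW)_j=\lambda^{\theta(j)}(KW)_0+o(\|W\|)\qquad(j\in R_1).\tag{16}$$

For (14), condition on $X_{T-1}$. By part 4 of lemma 8, outside an event of probability $o(1)$, a step that splits and ends in $R_3$ discards at least $1.5L$. This multiplies $w$ by at most $e^{-3/4}+o(1)<0.48$. Now use (13).

For (15), start anywhere in $R_1\cup R_2$. Paths that reach $1.65L$ before splitting contribute $o(\|W\|)$, by part 3 and the strong Markov property. On the other paths $w$ is bounded, and part 4 shows that $X_T\in R_1$ outside an event of probability $o(1)$. Thus the paths with $X_T\notin R_1$ contribute $o(\|W\|)$.

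For (16), start at 0. With probability $1-o(1)$, the chain reaches $j$ before splitting, at time $\theta(j)+O_P(\sqrt L)$. Earlier splits contribute $o(\|W\|)$. Since $|\ln\lambda|\sqrt L=O(\sqrt L/\sigma)\to0$ and $|\lambda|^{\theta(j)}$ is bounded, the strong Markov property gives (16).

Finally, start at 0 and put $Z=(M-L)/\sigma$. Lemmas 8 and 12 give
$$T=\theta(L)+\frac{\sigma Z}v+o_P(\sigma),\qquad \theta(X_T)=\theta(L/2)+\frac{\sigma Z}{2v}+o_P(\sigma).$$
Here $Z$ is asymptotically standard normal, $\theta(L)/\tau\to2$, and $\lambda^\tau=y$. Therefore
$$\mathbb E_0\lambda^{-T}\to\frac{9e^{i\psi}}{16y^2},\qquad \mathbb E_0\big[\lambda^{\theta(X_T)-T};\,X_T\in R_1\big]\to\frac{\sqrt3}{2y}.\tag{17}$$

*Step 3: finding the eigenvalue.* Suppose $W=d+2KW$ for a constant $d$. Estimates (14)–(16) give
$$\|W\|\le C\big(|d|+|(KW)_0|\big).$$
Apply $K$ to the equation and evaluate at 0. Discard the paths with $X_T\notin R_1$ as above, and use (16) and (17). This gives
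$$\Big(1-\frac{\sqrt3}y\Big)(KW)_0=\frac{9e^{i\psi}}{16y^2}\,d+o\big(|d|+|(KW)_0|\big).$$

Taking $d=0$ shows that $1-2K$ is invertible on the disc for large $\ell$. Taking $d=1$, the solution $W$ is analytic in $\zeta$. By (16), $(QKW)_0=(KW)_0+o(1)$, so
$$1+(QKW)_0\ \longrightarrow\ \frac{y^2-\sqrt3\,y+\frac9{16}e^{i\psi}}{y^2-\sqrt3\,y}$$
uniformly on the disc.

The limit is nonconstant and vanishes at the center. By Hurwitz's theorem, the left side has a zero in the disc for large $\ell$. Lemma 7 gives the required eigenvalue. □

To prove theorem 10 we use the following consequence of the center-stable manifold theorem (theorem 5.1 of [6]).

**Theorem 13** *Suppose that a smooth map on an open subset of Euclidean space, not necessarily invertible, has an unstable fixed point. Then the points whose forward orbits remain in a sufficiently small neighborhood of it form a set of measure zero.*

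**Proof of theorem 10:** Suppose that the average fitness converges. By lemma 3 the limit set is symmetric, and $m_1$ is constant on it. If $m_1,\dots,m_k$ are constant on it, with $k<\ell$, then (2) shows successively that $n_1,\dots,n_k$ are constant. By (1), so is $m_{k+1}$. Thus the trajectory converges to a fixed point.

It remains to show that such trajectories start in a null set. Let $\Lambda^\circ$ be the face of $\Lambda$ on which the all-zeros string is absent. The populations after selection evolve by the rational map $\mathcal H=\mathcal F\circ\mathcal U\circ\mathcal C$ of $\Lambda^\circ$.

Let $e_0$ and $e_1$ be the populations concentrated on the all-zeros and all-ones strings. We claim that $d\mathcal H$ is nonsingular at $e_1$. On vectors with sum zero, the kernel of $d\mathcal F$ at $p$ is spanned by $e_0-p$. So if $u$ is tangent to $\Lambda^\circ$ and $d\mathcal H\,u=0$, then
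$$d\mathcal C\,u=\beta\,(\mathcal U^{-1}e_0-e_1)$$
for some scalar $\beta$.

The all-zeros coordinate of the left side vanishes, because the all-ones string can have an all-zeros child only with an all-zeros mate. That coordinate of the right side is $\beta((1-\mu)/\rho)^\ell$. So $\beta=0$. In the Walsh basis, $d\mathcal C$ is triangular with positive diagonal, so $u=0$.

The Jacobian determinant of $\mathcal H$ is therefore a nonzero rational function, and preimages of null sets under $\mathcal H$ are null. At corresponding fixed points, $d\mathcal H$ and $d\mathcal G$ have the same nonzero eigenvalues. By theorem 9, we can cover the fixed points of $\mathcal H$ by finitely many neighborhoods from theorem 13.

A convergent orbit eventually remains in one of these neighborhoods, so it starts in a countable union of null sets. The preimage of this union under $\mathcal F$ is null, since $\mathcal F$ is a submersion from the interior of $\Lambda$ to $\Lambda^\circ$. The same argument applies within the symmetric populations. □

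### 7.3 Frequent crossover

**Proof of theorem 11:** Put $\eta=(\chi^3\ell^2)^{-1/2}$, so that
$$\frac1{\chi\ell}=\eta\sqrt\chi,\qquad \frac1\ell\le\frac1{\sqrt\chi\,\ell}=\eta\chi .$$
Fix a small $\delta>0$. Call a fixed point *regular* if
$$\max_k|t_k-t_0|\le\delta\chi,\qquad z-t_0\le\delta\sqrt\chi.\tag{18}$$

In steps 1–4 we take any sequence of regular fixed points with $\eta\to0$. We show that eventually (18) holds strictly and the fixed points are stable. Both statements then hold whenever $\eta$ is below some constant $\eta_0$. Step 5 proves existence.

*Step 1: return times.* At a fixed point, $1-b_k=(1-\chi)e^{-Ax}\nu_k/(1+t_0)$. By (18) and $x\sqrt\chi\le\chi+x^2$,
$$1-b_k=(1-\chi)\big[e^{-Ax}(1+Ax)+O(\delta(\chi+x^2))\big].$$
For small $\delta$, it follows that
$$b_k\asymp\chi+x^2.\tag{19}$$
By (3), $s_k=t_0+O(\chi)$. So for $k=O(1/\chi)$, the law $\pi_k$ is within constant factors of the binomial law.

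In this proof, $X_n$ is the chain with matrix $\Pi=BP$. Let $L=\lceil C_0/\chi\rceil$ for a large constant $C_0$, and let $T$ be the first time $n\ge1$ with $X_n=L$. Write
$$(Gf)_k=\mathbb E_k\sum_{n<T}f_{X_n}.$$

For $k\le2L$, the $P$-moves have drift at least $c$, and $B(k,k)\ge e^{-C\chi}$. (For $\chi>1/2$, use $\pi_k(k)\ge c$.) So from below $L$, the chain reaches $L$ within $C/\chi$ steps with probability at least $c$. It cannot pass upwards over $L$. Hence $G\mathbf 1_{[0,L]}=O(1/\chi)$.

Choose a small $c_0>0$, put $k_*=\sqrt\chi\,\ell$, and define
$$w_k=e^{c_0\chi k},\qquad F_k=\frac{k}{k_*(k+k_*)},\qquad f_k=\frac{k+1/\chi}{\ell^2}.$$
Then $F_{k+1}-F_k\le k_*^{-2}$ and $F_k-F_{k/2}\ge k/(4(k^2+k_*^2))$.

A split lands at or below $k/2$ with probability at least $1/2$, and a $P$-move adds at most 1. With (19), and $C_0$ large in terms of $c_0$, this gives
$$w-\Pi w\ge\tfrac18bw-C\chi\mathbf 1_{[0,L]},\qquad (F-\Pi F)_k\ge\frac{ck}{\ell^2}-\frac1{\chi\ell^2}.\tag{20}$$
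For $k>L$, the last expression is at least a constant times $f_k$. Summing along the chain up to time $T$ yields
$$G(bw)\le Cw,\qquad (Gf)_k\le C\big(F_k+(\chi\ell)^{-2}\big)\le C\min(\eta\chi,\,f_k/\chi).\tag{21}$$
In particular, $\mathbb E_kT\le Cw_k/\chi$ and $\mathbb E_LT^2\le2(GG1)_L\le C/\chi^2$.

*Step 2: improved bounds.* Put $y=z-t\ge0$. By (3),
$$z-s_k=\rho\big[(1-\varepsilon_k)(Py)_k+(1-z)(1/\ell-\varepsilon_k)\big],\tag{22}$$
where
$$0\le\frac1\ell-\varepsilon_k=\frac{x(1/t_{k-1}-t_k)}{\ell\nu_k}\le\frac{Ck}{\ell^2}.$$
So $y_k\le\rho(\Pi y)_k+Ck/\ell^2$. By (20), a function $C'F+C''/(\chi\ell)$ satisfies the reverse inequality. Since $\rho<1$, it dominates $y$. Thus
$$0\le z-t_k\le C/(\chi\ell).\tag{23}$$

Now (22) gives $s-Pt=O(f)$, and hence $t-\Pi t=O(f)$. Stopping at $T$ gives $|t_k-t_L|\le C(Gf)_k$. By (21),
$$|t_k-t_0|+|s_k-t_0|\le C\min(\eta\chi,\,f_k/\chi).\tag{24}$$
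So (18) holds strictly for small $\eta$. Also, (23) gives the stated bound on the average fitness.

We need one further estimate:
$$|t_{k+1}-t_k|\le Cb_kf_k/\chi.\tag{25}$$
When $x$ exceeds a small constant, $b_k\asymp1$ and this follows from (24). For smaller $x$, use
$$t-Pt=(Bs-s)+O(f)=O(bf/\chi).$$
Since $P(k,k+1)\ge c$ and $P(k,k-1)=O(x)$, we get $|t_{k+1}-t_k|\le\frac12|t_k-t_{k-1}|+Cb_kf_k/\chi$. Induction and (19) give (25).

*Step 3: the differential.* Let $\mathcal J$ be the differential of the map $t\mapsto t'$. A first order change $V$ in $t$ changes $s$ by
$$\dot s_k=\rho(1-\varepsilon_k)(PV)_k+O\big(\min(\eta\chi,\,b_kf_k/\chi)\,(|V_k|+|V_{k-1}|)\big).$$
Indeed, the changes in a row of $P$ sum to zero, so they multiply only adjacent differences of $t$. These are bounded by (24) and (25). The derivatives of $\varepsilon_k$ are $O(k/\ell^2)$.

The change in $\ln n_j$ is $u_j=\sum_{i<j}\dot s_i/s_i$. Differentiating the weighted average $Bs$ gives
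$$(\mathcal JV)_k=(B\dot s)_k+b_k\sum_j\pi_k(j)(s_j-t_k)(u_j+u_{k-j}-u_k).$$

If $|V|\le w$, then $u_j=O(w_j/\chi)$. Since $s_j-t_k=O(\eta\chi)$,
$$|\mathcal JV-\Pi V|\le C\eta\,bw.\tag{26}$$

If $V=1$, then $\dot s_i/s_i=1/t_0+O(\eta\chi)$, so $u_j+u_{k-j}-u_k=O(\eta\chi k)$. Now use $s_j-t_k=O(f_k/\chi)$ and $f_k/\chi=(1+\chi k)/(\chi\ell)^2$. We obtain
$$\mathcal J1=1-\beta+O\big(bw/(\chi\ell)^2\big),\tag{27}$$
where $\beta=B(1-\rho(1-\varepsilon))$ has all entries in $[2\alpha/\ell,(2\alpha+1)/\ell]$.

*Step 4: stability.* Suppose that, along a subsequence, $\mathcal JV=\lambda V$ with $V\ne0$ and $|\lambda|\ge1$. Put
$$\Delta=\max_k|V_k-V_L|/w_k,\qquad d=\min(1,|\lambda-1|/\chi).$$
By (26) and (27), $\lambda V=\Pi V-V_L\beta+R$, where $|R|\le Cbw(\eta\Delta+|V_L|/(\chi\ell)^2)$. Iterating until time $T$ gives
$$V_k=V_L\,\mathbb E_k\lambda^{-T}+\mathbb E_k\sum_{n<T}\lambda^{-n-1}(R-V_L\beta)_{X_n}.$$

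Since $|1-\lambda^{-T}|\le\min(2,T|\lambda-1|)$, (21) implies
$$\Delta\le C|V_L|\big(d+1/(\chi\ell)\big)+C\eta\Delta.$$
So $V_L\ne0$. Normalize $V_L=1$ and take $k=L$ to get
$$\mathbb E_L\sum_{n<T}\lambda^{-n-1}\big(\lambda-1+\beta_{X_n}\big)=o\big(d+1/(\chi\ell)\big).\tag{28}$$
The left side is $1-\mathbb E_L\lambda^{-T}+O(1/(\chi\ell))$. As $|\lambda^{-T}|\le1$, it follows that $\lambda^{-T}\to1$ in probability.

We claim that
$$|\lambda-1|=o(\chi),\qquad \mathbb E_LT\ge c/\chi.\tag{29}$$
Since $\mathbb P_L(T=1)\ge c$, we have $\lambda\to1$. This proves (29) if $\chi$ is bounded below. So assume $\chi\to0$, and write $\lambda=|\lambda|e^{i\omega}$ with $\omega\to0$. Lemma 12 applies with $k_1=2L$ and $v=1/(2+2\alpha)$.

For $1.2L\le k\le1.8L$, consider the following event. The first step goes to $L+1$ without splitting, and the highest state before the first split is $k$. That split takes the chain below $L$, and it then climbs to $L$ without another split.

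Each of these disjoint events has probability at least $c/L$. A return from $L+1$ to $L$ by downward $P$-moves before the split has probability $o(1)$. Outside this exception, lemma 12 and the binomial bound on $\pi$ give
$$T=\theta(k)-\theta(k/2)+O_P(\sqrt L)\tag{30}$$
on their union. Hence $\mathbb E_LT\ge cL$ and $|\lambda|^L\to1$.

Next condition on the first step and on the sequence of moves and splits. The holding times are independent and geometric. On the above events, at least $L/6$ of them contribute to $T$, each with parameter $v+o(1)$. The conditional expectation of $e^{-i\omega T}$ therefore has modulus at most $(1-c\omega^2)^{L/6}$. So $\omega\sqrt L\to0$.

By (30), $\omega(\theta(k)-\theta(k/2))$ is now within $o(1)$ of a multiple of $2\pi$ for all but $o(L)$ of these $k$. Its increments in $k$ are $\omega(1/(2v)+o(1))$, which tend to zero. This is possible only if $\omega L\to0$. Thus (29) holds.

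By (29),
$$\mathbb E_L\sum_{n<T}|\lambda^{-n-1}-1|\le|\lambda-1|\,\mathbb E_LT^2=o(\mathbb E_LT).$$
Dividing (28) by $\mathbb E_LT$ gives
$$\lambda-1+\bar\beta=o(|\lambda-1|+1/\ell),$$
where $\bar\beta=(G\beta)_L/\mathbb E_LT$ lies in $[2\alpha/\ell,(2\alpha+1)/\ell]$. So $\lambda=1-\bar\beta+o(1/\ell)$, which contradicts $|\lambda|\ge1$. Lemma 3 extends the stability to the whole simplex.

*Step 5: existence.* First let $\chi=1$, so that $B$ sends $k$ to an order with mean $k/2$. Consider the symmetric populations with
$$(z-Y_k)m_k\le m_{k+1}\le zm_k,\qquad Y_k=C_1\Big(\frac k{\ell^2}+\frac1{2\alpha\ell}\Big).$$
They form a compact convex set, which contains the product population with $m_k=z^k$.

Identity (22) holds on this set. Choose $C_1$ so that $1/\ell-\varepsilon_k\le C_1k/\ell^2$ whenever all ratios lie in $[z/2,z]$. For large $\ell$,
$$0\le z-t'_k\le\rho C_1\Big(\frac{k/2+1}{\ell^2}+\frac1{2\alpha\ell}\Big)+\frac{C_1k}{2\ell^2}\le Y_k.$$
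So $\mathcal G$ maps the set into itself. Brouwer's theorem gives a fixed point, which is regular for large $\ell$.

Now fix $\ell$ and consider the interval of rates $\chi\le1$ with $\eta\le\eta_0$. By taking $\eta_0$ small, we ensure that $\ell$ is large whenever this interval is nonempty. The rates that have a regular fixed point form a closed subset containing 1.

This subset is also open. At such a fixed point, 1 is not an eigenvalue, (18) holds strictly, and mutation makes every string frequency positive. The implicit function theorem therefore continues it to a regular fixed point in $\Lambda$ for nearby rates. Hence a regular, stable fixed point exists whenever $(\eta_0\ell)^{-2/3}\le\chi\le1$. □

## References

[1] E. Baake and M. Baake. Ancestral lines under recombination. arXiv:2002.08658, 2020.

[2] M. Baake and E. Baake. An exactly solved model for mutation, recombination and selection. *Canadian Journal of Mathematics*, 55:3–41, 2003.

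[3] O. Diekmann, H. J. A. M. Heijmans, and H. R. Thieme. On the stability of the cell size distribution. *Journal of Mathematical Biology*, 19:227–248, 1984.

[4] W. J. Ewens. Mean fitness increases when fitnesses are additive. *Nature*, 221:1076, 1969.

[5] A. Hastings. Stable cycling in discrete-time genetic models. *Proceedings of the National Academy of Sciences USA*, 78:7224–7225, 1981.

[6] M. W. Hirsch, C. C. Pugh, and M. Shub. *Invariant Manifolds*. Lecture Notes in Mathematics 583. Springer, 1977.

[7] M. T. Pearce and D. S. Fisher. Rapid adaptation in large populations with very rare sex: scalings and spontaneous oscillations. *Theoretical Population Biology*, 129:18–40, 2019.

[8] M. D. Vose. *The Simple Genetic Algorithm: Foundations and Theory*. MIT Press, Cambridge, MA, 1999.

[9] M. D. Vose and A. H. Wright. Simple genetic algorithms with linear fitness. *Evolutionary Computation*, 2(4):347–368, 1994.

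[10] D. B. Weissman. Constant selection on haplotypes can maintain genetic diversity and lead to cycles and chaos. arXiv:2612.27555, 2026.

[11] A. H. Wright and G. Bidwell. A search for counterexamples to two conjectures on the simple genetic algorithm. In *Foundations of Genetic Algorithms 4*. Morgan Kaufmann, 1997.

[12] A. H. Wright, J. E. Rowe, R. Poli, and C. R. Stephens. A fixed point analysis of a gene pool GA with mutation. In *Proceedings of the Genetic and Evolutionary Computation Conference*. Morgan Kaufmann, 2002.
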